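# Limits of maximal optimization in multiobjective programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Balbás, Jiménez Guerra and Núñez turn suitable minimal solutions of a multiobjective program into minima by means of a maximal operator with values in a closed subspace of a Banach lattice. We show that this subspace cannot be required to be a lattice. Let $Y$ be an infinite-dimensional Banach space with a normal ordering cone and with no quotient isomorphic to $\ell^\infty$ (the last condition holds if $Y$ is separable). We construct a $Y$-valued linear program with a strongly proper optimum whose maximal operators are linear homeomorphisms, none of them onto a Banach lattice. The program satisfies Slater's condition, but no maximal operator has a Lagrange multiplier, however the feasible set is described by a linear inequality in a Banach lattice. For separable $Y$ with a normal cone, complemented subspaces of Banach lattices suffice for all optimums with invertible maximal operator exactly when $Y$ is finite-dimensional or isomorphic to $c_0$. The space $\ell^\infty\oplus c_0$ shows that the hypothesis on quotients cannot be omitted.

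2020 Math. Subject Class.: 90C29, 90C48, 46B40, 46B42.
Key words: Strongly proper optimum. Maximal operator. Normal cone. Banach lattice. Lagrange multiplier.

## 1. INTRODUCTION

This paper concerns programs

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}$$

whose objective takes values in an ordered Banach space $Y$. Their solutions are usually only minimal, whereas a saddle point theory like Zowe's [21] deals with true minima in an order complete vector lattice. In [3], Balbás, Jiménez Guerra and Núñez compose $f$ with an operator $T:Y\to W$ that makes a given solution a minimum. For separable $Y$ and a solution supported by a strictly positive functional, their Theorem 3 provides a maximal operator of this kind, $W$ being a closed subspace of a Banach lattice. Their Theorem 5 gives a condition under which a linear homeomorphism makes the solution a minimum.

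The maximal operator is unique up to linear homeomorphisms, but the order of $W$ is not, because its cone may be enlarged. One may therefore hope that some enlargement makes $W$ a Banach lattice, or at least provides Lagrange multipliers for linear programs under Slater's condition. In finite dimension this is so (Remark 9). The theorem of Bonnice, Silverman and To ([6], [19]), which identifies the Hahn–Banach extension property with the least upper bound property, does not decide the question, since it concerns a fixed cone.

Theorem 8 gives a negative answer for every normal cone in every infinite-dimensional space with no quotient isomorphic to $\ell^\infty$. This covers the infinite-dimensional separable, weakly compactly generated and Asplund spaces. Theorem 10 treats the intermediate requirement that $W$ be complemented in a Banach lattice, for separable spaces with a normal cone and optimums with invertible maximal operator. In infinite dimension it singles out $c_0$. Theorem 11 shows that Theorem 8 fails in $\ell^\infty\oplus c_0$.

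Two parts of this picture are easy. If $Y$ is not isomorphic to a space of continuous functions on a compact space, Kakutani's theorem prevents a cone with interior points from lying in a Banach lattice cone. Also, an uncomplemented subspace readily destroys the multipliers for one particular description of the constraints. The difficulty lies in spaces such as $c_0$ and $\mathcal C[0,1]$, which already are lattices of continuous functions, and in excluding all enlargements and all descriptions at once.

Spaces with a closed normal cone always embed in Banach lattices; see de Jeu and Jiang [10] for a universal embedding. The closest negative results that we know are the $\ell^1$-predual of Benyamini and Lindenstrauss [5], which is not isomorphic to a $\mathcal C(\Sigma)$ space, and the space shown in [8] to be complemented in a Banach lattice without being isomorphic to one. There a special Banach space is built, while here the space and its cone are given. Theorem 10 resembles Zippin's characterization of $c_0$ [20], but it asks for complementation in just one order-compatible superspace for each program. The third case in the proof of Theorem 8 adapts the method of Isbell and Semadeni [9], Amir [2] and Ditor [7] for bounding projections from below.

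## 2. PRELIMINARIES AND NOTATIONS

Spaces are real, operators are linear and continuous, and cones are closed and convex. An operator between ordered spaces is *nonnegative* if it maps the first cone into the second. We write $Y'$ for the dual of $Y$, $B'$ for its unit ball with the weak\* topology, and $K'$ for the dual cone of $K\subset Y$. "Contains", for Banach spaces, means "contains an isomorphic copy of".

A cone $K$ is *normal* if there is $c$ such that $u,\,v-u\in K$ implies $\|u\|\le c\|v\|$. By Krein's theorem this is equivalent to $Y'=K'-K'$. In that case every bounded subset of $Y'$ lies in the difference of two bounded subsets of $K'$ ([15], V.3).

Let $Y_+$ be a pointed cone in $Y$, $D$ a subset of a Banach space $X$, and $f:D\to Y$. Consider

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}\tag{1}$$

The first definition restates notions of [3].

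### Definition 1

Let $x_0\in D$, let $W$ be a closed subspace of a Banach lattice with the induced order, and let $T:Y\to W$ be an operator with dense range. The triple $(x_0,T,W)$ is *proper* if $T(Y_+\setminus\{0\})\subset W_+\setminus\{0\}$ and $Tf(x_0)\le Tf(x)$ for all $x\in D$. A proper triple is:

1.1. *maximal* if for every proper triple $(x_0,T_1,W_1)$ there is an operator $\pi:W\to W_1$ with $T_1=\pi T$;

1.2. *strong* if $T$ is a linear homeomorphism onto $W$. Then $x_0$ is a strongly proper $(T,W)$-optimum in the sense of [3].

A strong triple is maximal, with $\pi=T_1T^{-1}$. If a strong triple exists at $x_0$, then every maximal triple at $x_0$ is strong, because its operator is bounded below and has dense range.

### Definition 2

Suppose that $f:X\to Y$ is an operator and that $D=\{x:gx\ge b\}$, where $g$ is an operator into a Banach lattice $Z$ and $b\in Z$. *Slater's condition* holds if $gx-b$ is interior to $Z_+$ for some $x$. A *Lagrange multiplier* of a proper triple $(x_0,T,W)$ is a nonnegative operator $L:Z\to W$ such that

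$$Tf(x_0)\le Tf(x)-L(gx-b)\qquad(x\in X).$$

Throughout, $S$ is the compact ordinal interval $[0,\omega^\omega]$. We shall use the following published results.

**(A)** (Rosenthal [12].) If $(m_n)$ is a bounded sequence of finitely additive signed measures on the subsets of $\mathbb N$, there is an infinite set $N$ with $|m_n|(N\setminus\{n\})\le 1/2$ for all $n\in N$.

**(B)** (Pełczyński [11].) An infinite-dimensional complemented subspace of $\mathcal C(\Sigma)$, $\Sigma$ compact, contains $c_0$.

**(C)** (Rosenthal [13].) If $\Sigma$ is compact and metrizable and the adjoint of an operator $\mathcal C(\Sigma)\to W$ has nonseparable range, then $W$ contains $\mathcal C[0,1]$, and hence $\mathcal C(S)$.

**(D)** (Talagrand [18].) If $B'$ contains a homeomorphic copy of $\beta\mathbb N$, then $Y$ has a quotient isomorphic to $\ell^\infty$.

**(E)** (Alspach [1] and Benyamini [4]; see [14], Section 5.) If $\Sigma$ is compact and metrizable, an infinite-dimensional complemented subspace of $\mathcal C(\Sigma)$ either contains $\mathcal C(S)$ or is isomorphic to $c_0$.

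**(F)** (Sobczyk [17].) A copy of $c_0$ in a separable Banach space is complemented.

### Definition 3

A cone $K$ in $Y\ne\{0\}$ is *admissible* if it is normal, contains $Y_+$ and has an interior point $e$. We associate with $K$ and $e$ the set $Q=\{q\in K':q(e)=1\}$, with the weak\* topology, the operator

$$G:Y\to\mathcal C(Q),\qquad (Gy)(q)=q(y),$$

and the linear program

$$\left.\begin{array}{c}\operatorname{Min} y\\ y\in K\end{array}\right\}\tag{2}$$

If $K$ contains the closed ball of centre $e$ and radius $\varepsilon$, then $\varepsilon\|q\|\le q(e)$ on $K'$. So $Q$ is compact and $K'=\mathbb R_+Q$. It follows that

$$K=\{y:Gy\ge0\},\qquad Ge=1,$$

and this description of $K$ satisfies Slater's condition. Since $Q$ spans $Y'$, the adjoint of $G$ is onto, so $G$ is bounded below. Hence $(0,G,G(Y))$ is a strong triple for (2).

The next lemma is an ordered form of a reduction used in [5].

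### Lemma 4

Let $K$ be admissible and let $g$ be an operator from $Y$ into a Banach lattice $Z$ with $g(K)\subset Z_+$. Then $g=RG$ for some nonnegative operator $R:\mathcal C(Q)\to Z$.

### Proof

We have $\varepsilon|gy|\le\|y\|\,ge$, so we may suppose $ge\ne0$. By Kakutani's theorem ([16], II.7), the ideal generated by $ge$ can be identified with a lattice $\mathcal C(\Sigma)$ in which $ge=1$. This ideal contains $g(Y)$. For $s\in\Sigma$, the functional $q_s(y)=(gy)(s)$ belongs to $Q$ and depends continuously on $s$. Put $(Rh)(s)=h(q_s)$. ∎

The counterexamples will come from adding inequalities to $Y_+$. The following device keeps the resulting cone normal.

### Definition 5

A finite or countable family $(z_i)_{i\in I}$ in $Y$ is *marking*, with constant $\alpha>0$, if:

5.1. $\sum_i|q(z_i)|\le\alpha\|q\|$ for every $q\in Y'$;

5.2. for every $b\in\ell^1(I)_+$ there is $\mu\in Y'_+$ with $\|\mu\|\le\alpha\|b\|_1$ and $\mu(z_i)\ge b_i$ for all $i$.

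### Lemma 6

Let $Y\ne\{0\}$ and let $Y_+$ be normal. Then $Y$ has a marking family with one element. If $Y$ contains $c_0$, it has an infinite marking family.

### Proof

For the first assertion, choose $\mu\in Y'_+$ and $z\in Y$ with $\mu(z)=1$.

For the second, let $(z_j)$ be equivalent to the unit vector basis of $c_0$, so that 5.1 holds. Take a bounded sequence $(\theta_j)$ in $Y'$ with $\theta_j(z_j)=2$. Decomposing $\theta_j$ in $Y'_+-Y'_+$, and changing the sign of $z_j$ if necessary, we obtain a bounded sequence $(\mu_j)$ in $Y'_+$ with $\mu_j(z_j)\ge1$. By (A) we may pass to a subsequence for which

$$\sum_{i\ne j}|\mu_j(z_i)|\le \tfrac12\qquad\text{for all } j.$$

The nonnegative operator $(\Theta t)_i=\sum_{j\ne i}|\mu_j(z_i)|\,t_j$ then has norm at most $1/2$ on $\ell^1$. Given $b\ge0$, put $t=\sum_{k\ge0}\Theta^kb$ and $\mu=\sum_jt_j\mu_j\in Y'_+$. Then $\|t\|_1\le2\|b\|_1$ and $\mu(z_i)\ge t_i-(\Theta t)_i=b_i$. ∎

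### Lemma 7

Let $Y_+$ be normal and let $(z_i)_{i\in I}$ be marking with constant $\alpha$, where $0\in I$. Let $p_i$ be seminorms on $Y'$ with $p_0(q)=\|q\|$ and $\sum_ip_i(q)\le\gamma\|q\|$. Put $\varepsilon=1/(2\alpha\gamma)$ and

$$H=\{q\in Y'_+:\varepsilon p_i(q)\le q(z_i)\text{ for all }i\},\qquad K=\{y:q(y)\ge0\text{ for all }q\in H\}.$$

Then $K$ is admissible with $e=z_0$, and

$$Gz_i\ge0,\qquad \sum_iGz_i\le\alpha/\varepsilon\quad\text{on }Q.\tag{7.1}$$

### Proof

The cone $K$ contains $Y_+$, every $z_i$, and the closed ball of centre $z_0$ and radius $\varepsilon$. Thus $\|q\|\le1/\varepsilon$ on $Q$, and (7.1) follows from 5.1. For normality it suffices to show that $Y'=H-H$.

Write a given functional as $q_1-q_2$ with $q_1,q_2\in Y'_+$, and set

$$b^0_i=\sum_{l=1}^2\bigl(\varepsilon p_i(q_l)+|q_l(z_i)|\bigr).$$

Given $b^k\in\ell^1(I)_+$, choose $\mu_k$ for it by 5.2 and put $b_i^{k+1}=\varepsilon p_i(\mu_k)$. Then $\|b^{k+1}\|_1\le\frac12\|b^k\|_1$, so $\mu=\sum_k\mu_k$ converges in norm in $Y'_+$. As each $p_i$ is continuous,

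$$\mu(z_i)\ge b_i^0+\varepsilon\sum_kp_i(\mu_k)\ge b_i^0+\varepsilon p_i(\mu).$$

Therefore $(q_l+\mu)(z_i)\ge\varepsilon p_i(q_l+\mu)$ for $l=1,2$. Both $q_1+\mu$ and $q_2+\mu$ belong to $H$, and their difference is the given functional. ∎

## 3. LIMITS OF MAXIMAL OPTIMIZATION

### Theorem 8

Let $Y$ be an infinite-dimensional Banach space with no quotient isomorphic to $\ell^\infty$, and let $Y_+$ be normal. There is an admissible cone $K$ for which the program (2) has the following properties.

8.1. Maximal triples at $0$ exist, all of them are strong, and the description $K=\{y:Gy\ge0\}$ satisfies Slater's condition.

8.2. In no maximal triple $(0,T,W)$ is the ordered space $W$ a Banach lattice, even under an equivalent norm.

8.3. For every description $K=\{y:gy\ge b\}$, with $g$ an operator into a Banach lattice, no maximal triple at $0$ has a Lagrange multiplier.

### Proof

Property 8.1 holds for every admissible cone. We shall choose $K$ so that:

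$(*)$ if $(0,T,W)$ is strong, there is no nonnegative operator $L:\mathcal C(Q)\to W$ with $T=LG$.

This gives 8.2, by Lemma 4 applied to $g=T$. It also gives 8.3. Indeed, if $K=\{y:gy\ge b\}$, then $g$ is nonnegative on $K$, because $K$ is a cone. So $g=RG$ as in Lemma 4. A multiplier $L$ satisfies $(T-Lg)y\ge-Lb$ for all $y\in Y$. Replacing $y$ by $\pm ty$ and letting $t\to\infty$, we get $T=Lg=(LR)G$, contrary to $(*)$.

If $(*)$ fails, then $T^{-1}L$ is a left inverse of $G$. We distinguish three cases.

**First case: $Y$ does not contain $c_0$.** Lemmas 6 and 7, with $I=\{0\}$, give an admissible cone. By (B), $G$ has no left inverse.

**Second case: $Y$ contains $c_0$ but not $\mathcal C(S)$.** Take unit vectors $y_a$ equivalent to the unit vector basis of $c_0$, indexed by the nonempty finite sequences $a=(a_1,\dots,a_{|a|})$ of positive integers. Label an infinite marking family as $z_0$ and $z_{k,j}$ $(k,j\ge1)$, and put

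$$p_{k,j}(q)=2^{-k}\sum_{|a|\ge k,\ a_k=j}|q(y_a)|.$$

The sum of these seminorms is at most $\sum_a|q(y_a)|$, which is bounded by a multiple of $\|q\|$. Let $K$ be the cone of Lemma 7. It contains $z_{k,a_k}\pm\varepsilon2^{-k}y_a$ whenever $k\le|a|$. Writing $u_{k,j}=Gz_{k,j}$, we get

$$\varepsilon|Gy_a|\le h_a:=\min_{k\le|a|}2^ku_{k,a_k}.\tag{8.4}$$

Suppose that $T=LG$ violates $(*)$. The closed unital subalgebra of $\mathcal C(Q)$ generated by the $u_{k,j}$ contains every $h_a$. It can be identified with $\mathcal C(\Sigma)$ for a compact metrizable $\Sigma$. Since $W$ is isomorphic to $Y$, (C) shows that the measures $w'\circ L|_{\mathcal C(\Sigma)}$, $w'\in W'$, form a norm separable set. Hence they are all absolutely continuous with respect to one probability $\nu$ on $\Sigma$.

By (7.1), $\sum_j\int u_{k,j}\,d\nu<\infty$ for each $k$. Choose $j_k$ with $\int u_{k,j_k}\,d\nu\le4^{-k}$, and put $a(n)=(j_1,\dots,j_n)$. The nonnegative functions $h_{a(n)}$ decrease and $\int h_{a(n)}\,d\nu\le2^{-n}$. They therefore tend to $0$ $\nu$-almost everywhere, and $Lh_{a(n)}\to0$ weakly by dominated convergence.

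Given $\eta>0$, Mazur's theorem provides a convex combination $w=\sum_{n\le m}\lambda_nLh_{a(n)}$ with $\|w\|<\eta$. As $L$ is nonnegative, (8.4) yields

$$\pm\varepsilon Ty_{a(m)}\le Lh_{a(m)}\le w.$$

Since $W$ lies in a Banach lattice, $\varepsilon\|Ty_{a(m)}\|<\eta$. So $T$ is not bounded below, a contradiction.

**Third case: $Y$ contains $\mathcal C(S)$.** We construct $K$ so that $G$ has no left inverse. Fix an operator $J:\mathcal C(S)\to Y$ with $\|Jh\|\ge\|h\|$, and let

$$\Omega=\{\varphi\in B':J'\varphi=\delta_t\text{ for some }t\in S\}.$$

This set is compact. The map $\rho:\Omega\to S$ given by $J'\varphi=\delta_{\rho(\varphi)}$ is continuous, and it is onto by the Hahn–Banach theorem.

Let $\sigma,\tau$ denote words in $0$ and $1$, and write $\sigma\preceq\tau$ if $\tau$ extends $\sigma$. An *$n$-tree* in a clopen set $U\subset S$ consists of open sets $U_\sigma\subset S$ and nonempty sets $\Phi_\sigma\subset\rho^{-1}(U_\sigma)$, for $|\sigma|\le n$, such that $U_\emptyset=U$ and, when $|\sigma|<n$:

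- $U_{\sigma0}$ and $U_{\sigma1}$ are disjoint subsets of $U_\sigma$;
- $\Phi_\sigma\subset\overline{\Phi_{\sigma0}}\cap\overline{\Phi_{\sigma1}}$.

In particular $\Phi_\sigma\subset\overline{\Phi_\tau}$ whenever $\sigma\preceq\tau$.

*Every clopen set $U$ that meets the $n$-th derived set $S^{(n)}$ carries an $n$-tree.* This is clear for $n=0$. For $n\ge1$, choose pairwise disjoint clopen sets $V_j\subset U$ $(j\in\mathbb N)$ that meet $S^{(n-1)}$. By induction each carries an $(n-1)$-tree $(V_{j,\sigma},\Phi_{j,\sigma})$. Pick $\varphi_j\in\Phi_{j,\emptyset}$.

By (D), the continuous extension $\beta\mathbb N\to\Omega$ of $j\mapsto\varphi_j$ is not injective. So there are disjoint sets $N_0,N_1\subset\mathbb N$ and a point $\varphi$ that lies in the closure of $\{\varphi_j:j\in N_i\}$ for both $i=0$ and $i=1$. As $U$ is closed, $\rho(\varphi)\in U$. An $n$-tree is now given by

$$\Phi_\emptyset=\{\varphi\},\qquad U_{i\sigma}=\bigcup_{j\in N_i}V_{j,\sigma},\qquad\Phi_{i\sigma}=\bigcup_{j\in N_i}\Phi_{j,\sigma}.$$

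*Construction of the cone.* For each $n\ge1$ fix an $n$-tree $(U^n_\sigma,\Phi^n_\sigma)$ in $U^n=(\omega^{n-1},\omega^n]$. Partition $U^n$ into sets $E^n_\tau$, $|\tau|=n$, as follows. For $t\in U^n$, take the longest $\sigma$ with $t\in U^n_\sigma$, complete it with zeros to a word $\tau$ of length $n$, and put $t$ in $E^n_\tau$. Then

$$U^n_\sigma\subset\bigcup_{\tau\succeq\sigma,\ |\tau|=n}E^n_\tau\qquad(|\sigma|\le n).$$

Since $Y$ contains $c_0$, it has an infinite marking family. Label it as $z_0$ and $z^n_\tau$ $(n\ge1,\ |\tau|=n)$, and put $p^n_\tau(q)=|J'q|(E^n_\tau)$. The sets $E^n_\tau$ are pairwise disjoint, so these seminorms add up to at most $\|J\|\,\|q\|$. Let $K$ be the cone of Lemma 7, and for $|\sigma|\le n$ put

$$z^n_\sigma=\sum_{\tau\succeq\sigma,\ |\tau|=n}z^n_\tau,\qquad u^n_\sigma=Gz^n_\sigma.$$

Let $h\in\mathcal C(S)$ vanish outside $U^n_\sigma$, with $\|h\|\le1$. For $q\in H$ we have $\varepsilon|q(Jh)|\le\varepsilon|J'q|(U^n_\sigma)\le q(z^n_\sigma)$. Thus $z^n_\sigma\pm\varepsilon Jh\in K$, that is,

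$$\varepsilon|GJh|\le u^n_\sigma.\tag{8.5}$$

*There is no left inverse.* Suppose that an operator $\Lambda:\mathcal C(Q)\to Y$ satisfies $\Lambda G=\mathrm{id}_Y$. For $\varphi\in\Omega$ and $u\in\mathcal C(Q)_+$ put

$$F(\varphi,u)=\int u\,d|\Lambda'\varphi|=\sup\{\varphi(\Lambda v):v\in\mathcal C(Q),\ |v|\le u\}.$$

This function is additive in $u$ and lower semicontinuous in $\varphi$. By (7.1),

$$F(\varphi,u^n_\emptyset)\le M:=\alpha\|\Lambda\|/\varepsilon\qquad\text{for all }n\text{ and }\varphi.\tag{8.6}$$

If $\psi\in\Phi^n_\sigma$, we can choose $h$ in (8.5) with $h(\rho(\psi))=1$. Then

$$F(\psi,u^n_\sigma)\ge\varepsilon\,\psi(\Lambda GJh)=\varepsilon.\tag{8.7}$$

Choose positive integers $m$ and $r$ with $2^{-m}M\le\varepsilon/4$ and $r>2M/\varepsilon$. We work in the tree with $n=rm$ and omit the superscript.

Let $\varphi\in\Phi_\sigma$, where $|\sigma|\le n-m$. The functions $u_\tau$, for the $2^m$ extensions $\tau$ of $\sigma$ of length $|\sigma|+m$, add up to $u_\sigma\le u_\emptyset$. So one of them satisfies $F(\varphi,u_\tau)\le\varepsilon/4$, and for this $\tau$

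$$F(\varphi,u_\emptyset-u_\tau)\ge F(\varphi,u_\emptyset)-\varepsilon/4.$$

Since $\varphi\in\overline{\Phi_\tau}$, lower semicontinuity gives $\psi\in\Phi_\tau$ with

$$F(\psi,u_\emptyset-u_\tau)>F(\varphi,u_\emptyset)-\varepsilon/2.$$

Adding $F(\psi,u_\tau)\ge\varepsilon$, from (8.7), we obtain

$$F(\psi,u_\emptyset)>F(\varphi,u_\emptyset)+\varepsilon/2.$$

Starting in $\Phi_\emptyset$ and repeating this step $r$ times, we reach a value greater than $r\varepsilon/2>M$. This contradicts (8.6). ∎

### Remark 9

Infinite dimension is needed. For the program (1), let

$$\Gamma=\{q\in Y'_+:qf(x_0)\le qf(x)\text{ for all }x\in D\},$$

and suppose, as in Theorem 3 of [3], that some $q_1\in\Gamma$ is strictly positive on $Y_+\setminus\{0\}$. For a proper triple $(x_0,T_1,W_1)$, the adjoint $T_1'$ maps nonnegative functionals into $\Gamma$. These functionals separate the points of $W_1$, so $T_1$ vanishes wherever all members of $\Gamma$ do. If $\dim Y<\infty$, choose in $\Gamma$ a basis of its linear span, including $q_1$ if it is nonzero. This basis defines a maximal operator onto some $\mathbb R^m$ with the coordinatewise order. For a linear program satisfying Slater's condition, the scalar multipliers of the $m$ coordinates form a Lagrange multiplier.

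When $Y$ is separable, the example of Theorem 8 satisfies the hypotheses of both Theorems 3 and 5 of [3]. Indeed, $\Gamma=K'$ separates points, and $\bar q=\sum_n2^{-n}q_n$ is strictly positive on $K\setminus\{0\}$ if $(q_n)$ is dense in $Q$.

In this separable case it does not help to test maximality only against lattice-valued triples, or even only against scalar ones. If $(0,T,W)$ is proper and $\bar q+q$ factors through $T$ for every $q\in K'$, then $T'$ is onto. So the triple is strong, and 8.2 and 8.3 apply to it.

### Theorem 10

Let $Y$ be separable and let $Y_+$ be normal. The following are equivalent.

10.1. Whenever a program (1) has a strong triple at $x_0$, it has a maximal triple $(x_0,T,W)$ in which $W$ is a complemented subspace of a Banach lattice that induces its order.

10.2. $Y$ is finite-dimensional or isomorphic to $c_0$.

### Proof

Assume 10.2 and let $(x_0,T,W)$ be strong. The closed sublattice generated by $W$ is separable. So $W$ is complemented in it, by (F) or by finite dimension.

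Assume 10.1, with $Y$ infinite-dimensional, and let $K$ be any admissible cone. The program (2) then has a maximal triple $(0,T,W)$, necessarily strong, with a projection $P$ from a Banach lattice $Z$ onto $W$. Lemma 4 gives $T=RG$ with $R:\mathcal C(Q)\to Z$. Hence $T^{-1}PR$ is a left inverse of $G$.

As this holds for every admissible $K$, the third case in the proof of Theorem 8 shows that $Y$ does not contain $\mathcal C(S)$. Admissible cones exist by Lemmas 6 and 7, so $Y$ is isomorphic to a complemented subspace of some $\mathcal C(Q)$. Here $Q$ is metrizable, because $Y$ is separable. By (E), $Y$ is isomorphic to $c_0$. ∎

### Theorem 11

Let $Y=\ell^\infty\oplus c_0$, with any pointed cone $Y_+$. If a program (1) has a strong triple at $x_0$, it has one in which $W$ is a Banach lattice. Thus the hypothesis on quotients cannot be omitted from Theorem 8.

### Proof

Let $(x_0,T_0,W_0)$ be strong. The cone $K=\{y:T_0y\ge0\}$ is normal and contains $Y_+$ and $f(D)-f(x_0)$. It suffices to find a linear homeomorphism of $Y$ onto a Banach lattice that is nonnegative on $K$.

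Let $e_n$ be the unit vectors of the summand $\ell^\infty$. As in Lemma 6, there is a bounded sequence $(\mu_n)$ in $K'$ with $|\mu_n(e_n)|\ge1$. Apply (A) to the restrictions of the $\mu_n$ to $\ell^\infty$, obtaining an infinite set $N$. The operator

$$P:Y\to\ell^\infty(N),\qquad Py=(\mu_n(y))_{n\in N},$$

is nonnegative on $K$. Its restriction to $\ell^\infty(N)$ is a diagonal operator with entries of modulus at least $1$, plus an operator of norm at most $1/2$. This restriction is therefore invertible.

Write $Y=\ell^\infty(N)\oplus E$, where $E=\ell^\infty(\mathbb N\setminus N)\oplus c_0$, and let $\Pi$ be the projection onto $E$. Then $y\mapsto(Py,\Pi y)$ is a linear homeomorphism onto $\ell^\infty(N)\oplus E$.

By relabelling its coordinates, identify $E$ with a closed ideal of $\ell^\infty(N)$. Decomposing each coordinate functional of $\Pi$ in $K'-K'$, with a uniform bound, we obtain $\Pi=M_1-M_2$, where the operators $M_1,M_2:Y\to\ell^\infty(N)$ are nonnegative on $K$. For small $\delta>0$, the map $y\mapsto(Py+\delta M_2y,\Pi y)$ is still a linear homeomorphism onto $\ell^\infty(N)\oplus E$. Consequently

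$$Ty=(Py+\delta M_1y,\ Py+\delta M_2y)$$

is a linear homeomorphism onto

$$W=\{(u,v)\in\ell^\infty(N)\times\ell^\infty(N):u-v\in E\},$$

and it is nonnegative on $K$. Finally, $W$ is a closed sublattice, because $E$ is a closed ideal and $\bigl||u|-|v|\bigr|\le|u-v|$. ∎

We do not know whether Theorem 8 remains true with "quotient" replaced by "subspace".
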